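\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{The Exact Sensitivity Threshold for Performative Reinforcement Learning with Linear Markov Decision Processes}
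\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{performative reinforcement learning}, rewards and transitions react to the policy in use. For linear Markov decision processes, \citet{MR25} gave sufficient conditions for regularized retraining to converge to a stable policy. One of these conditions forces the feature dimension to be essentially tabular whenever the initial distribution has full support. We remove it, allow arbitrary state spaces, and determine exactly how much sensitivity can be tolerated. The answer involves two explicit numbers $q_1,q_2$, which contain no factor of the number of states or of the dimension. If $q_1^2+q_2^2<1$, the stable solution is unique and the last iterate of retraining with a proximal term converges to it at a linear rate. If $q_1^2+q_2^2>1$, no algorithm can guarantee to approximate the stable solution within any finite budget of deployments, even on eleven states. Retraining without the proximal term has the smaller threshold $q_1+2q_2=1$, which is also exact. The proofs rest on a sensitivity bound in which the two effects of a change of transitions add in squares. Finally, we show that the earlier theorem fails in part of its stated range, and we prove a corrected version with a faster rate.
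\end{abstract}

\section{Introduction}
A routing service that recommends a road makes that road slower, and a recommender that promotes a topic changes what its users will click on next. \citet{MTR23} modeled such feedback as \emph{performative reinforcement learning}, in which each policy induces its own Markov decision process (MDP). The basic goal is a \emph{performatively stable} policy, one that the learner would not change after seeing the MDP it induces. The basic method is to deploy a policy, solve a regularized problem in the resulting MDP, and repeat.

\citet{MR25} studied this method for linear MDPs, where rewards and transitions are linear in $D$ known features. Their main theorem asserts linear convergence of the last iterate when the transitions are not too sensitive and the regularization is strong enough. To our knowledge it is still the best guarantee of this kind for linear MDPs. It has two limitations. First, it assumes that an occupancy measure can be recovered in a Lipschitz way from its expected features. With $S$ states, $A$ actions and a fully supported initial distribution, this forces $D\ge S(A-1)$ (Proposition~\ref{prop:limits}). Second, it has no converse, so we cannot tell whether its conditions come from the analysis, the algorithm, or the problem. This leads to the following questions.
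\begin{quote}
Does retraining converge in a linear MDP whose state space is much larger than its feature dimension? What is the largest sensitivity at which any algorithm can find the stable solution, and does retraining reach it?
\end{quote}

The obstacle is that retraining projects onto a set of occupancy measures that moves with the transitions. Projections onto moving convex sets are in general only H\"older continuous, and the usual Lipschitz bounds for polytopes depend on the conditioning of the constraints. We use the Bellman equation to avoid both problems. Our contributions are as follows.
\begin{enumerate}
\item We define two numbers $q_1,q_2$ from the sensitivities, the discount factor, the size of the reward parameter and the regularization. When $q_1^2+q_2^2<1$, a stable policy exists, its expected features are unique, and proximal retraining converges linearly. When $q_1+2q_2<1$, plain retraining does too (Theorem~\ref{thm:main}). The state space is arbitrary and the features need only be bounded.
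\item We prove that both conditions are exact for every choice of the parameters, leaving only the cases of equality. The first is necessary for all algorithms, including randomized ones that observe each induced MDP exactly. The second is necessary for plain retraining (Theorem~\ref{thm:lower}).
\item Under the assumptions of \citet{MR25}, with rewards bounded by one, we improve their contraction factor from $\frac54\sqrt\beta$ to $\beta$ whenever their eigenvalue bound $\calM$ is at least $A\sqrt S$ (Corollary~\ref{cor:euclid}). We show that their statement can fail when $\calM$ is below this value by a constant factor (Proposition~\ref{prop:limits}).
\end{enumerate}

\subsection{Related Work}

\textbf{Performative Prediction}. \citet{PZMH20} proved that repeated risk minimization contracts when a sensitivity ratio is below one, and \citet{DX23} analyzed proximal and stochastic methods in that regime. \citet{ACPSY26} proved PPAD-hardness and exponential query bounds just above one, by encoding a damped fixed point problem in the response of the environment. Our lower bound uses the same encoding idea, but has to carry it out through the transitions of an MDP. These works have a fixed feasible set, which corresponds to $q_2=0$. In that case our two thresholds coincide with theirs.

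\textbf{Performative Reinforcement Learning}. The closest works are \citet{MR25} and its tabular predecessor \citep{MTR23}, which also studies projected gradient ascent. Extensions cover gradually shifting environments \citep{RTMR24} and corrupted data \citep{PMR25}. \citet{CH25} find performatively optimal policies in tabular problems under entropy regularization and state coverage. Following \citet{FP26}, \citet{M26} drops sensitivity assumptions and studies mixtures of policies in finite MDPs. He obtains local stability in general, and global stability up to an error set by the range of the transitions. We study the convergence of a single policy, with no error floor.

\textbf{Quasi-Variational Inequalities}. Stability is a variational inequality whose feasible set depends on the solution. \citet{NS11} solve such problems assuming that the projection is Lipschitz in that dependence, a property they verify for translates of a fixed set. For translates, \citet{W20} obtains better smallness conditions by a change of variables. Sets of occupancy measures are not translates of one another, and Lemma~\ref{lem:lip} supplies the missing Lipschitz property. Our potential function is related to the tangent residual of \citet{COZ22}.

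\textbf{Other Tools}. Measuring a change of transitions by its effect on value functions follows \citet{FBN17}. Lemma~\ref{lem:transport} combines the simulation lemma \citep{KS02} with the parametrization of rewards by value functions used in inverse reinforcement learning \citep{CCS21}. The impossibility of locating a zero of a Lipschitz map of the plane from finitely many values goes back to \citet{S84}. We prove the randomized version that we need.

\section{Model}
The state space $\calS$ is any measurable space and the action set $\calA$ is finite. The initial distribution is $\rho$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized. Unless marked otherwise, norms are Euclidean for vectors and spectral for matrices.

\textbf{Linear Markov Decision Process}. As in \citet{JYWJ20}, there is a known measurable feature map $\phi:\calS\times\calA\to\R^D$ with $\norm{\phi(s,a)}\le1$. A \emph{kernel} is an $\R^D$-valued measure $\mu$ on $\calS$ such that each $P(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu(\cdot)}$ is a probability measure. For a bounded function $U$ on $\calS$ we write $\mu^\top U=\int U\,d\mu\in\R^D$. The pair $(w,\mu)$ denotes the MDP with reward $\ip{\phi(s,a)}{w}$ and kernel $\mu$, and $V^\pi_{w,\mu}$ is the value function of $\pi$ in it. We call $\pi$ \emph{greedy} for $(w,\mu)$ if it is optimal from every state.

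Let $d^\pi_\mu$ be the discounted state-action occupancy measure of $\pi$ under $\mu$, which has mass $H$. We define
\[
\nu^\pi_\mu=\int\phi\;\mathrm d d^\pi_\mu,\qquad K(\mu)=\{\nu^\pi_\mu:\pi\text{ a policy}\}.
\]
The set $K(\mu)$ lies in the ball of radius $H$, and it is convex and compact (Lemma~\ref{lem:compact}). For finite $\calS$ with feature matrix $\Phi$, we have $\nu^\pi_\mu=\Phi^\top d^\pi_\mu$.

\textbf{Performativity}. Deploying $\pi$ induces the MDP $(\theta_\pi,\mu_\pi)$, where $\norm{\theta_\pi}\le\Theta$ for a constant $\Theta>0$. We write $d_\pi=d^\pi_{\mu_\pi}$ and $\nu_\pi=\nu^\pi_{\mu_\pi}$ for the occupancy measure and feature vector that actually occur. For $\lambda>0$, the regularized problem of \citet{MR25} in this MDP is
\begin{equation}\label{eq:reg}
\nu^\star_\pi=\argmax_{\nu\in K(\mu_\pi)}\ \ip{\theta_\pi}{\nu}-\frac\lambda2\norm\nu^2 .
\end{equation}

\begin{definition}[Stable Policy]
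A policy $\pi$ is stable for the regularized objective if $\nu_\pi=\nu^\star_\pi$. We then call $\nu_\pi$ a stable solution.
\end{definition}

When there are more states than features, many policies can share a feature vector, and \eqref{eq:reg} does not distinguish them. Uniqueness and convergence are therefore stated for feature vectors.

\section{Repeated Retraining}
Algorithm~\ref{alg:main} adds a proximal term to \eqref{eq:reg}, with a weight set by $\eta\in(0,1]$. Equivalently, it takes a projected gradient step in feature space. We call the case $\eta=1$ \emph{plain retraining}.

\begin{algorithm}[h]
\caption{Proximal Repeated Optimization}\label{alg:main}
Choose any policy $\pi_0$.\\
\For{$t=0,1,\ldots$}{
Deploy $\pi_t$, observe $(\theta_t,\mu_t)=(\theta_{\pi_t},\mu_{\pi_t})$, and set $\nu_t=\nu_{\pi_t}$.\\
Compute $\displaystyle\widehat\nu_t=\argmax_{\nu\in K(\mu_t)}\ \ip{\theta_t}{\nu}-\frac\lambda2\norm\nu^2-\frac{\lambda(1-\eta)}{2\eta}\norm{\nu-\nu_t}^2$.\\
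Set $w_t=\theta_t/\lambda-\nu_t-(\widehat\nu_t-\nu_t)/\eta$.\\
Choose any $\pi_{t+1}$ that is greedy for $(w_t,\mu_t)$ and has $\nu^{\pi_{t+1}}_{\mu_t}=\widehat\nu_t$.
}
\end{algorithm}

Here $\lambda w_t$ is the gradient of the objective at $\widehat\nu_t$. Any policy with feature vector $\widehat\nu_t$ already acts greedily at almost every state that it visits (Lemma~\ref{lem:compact}). The greedy requirement thus only prescribes its behavior at unvisited states.

We measure a difference $\Delta$ of two kernels by its effect on value functions:
\[
\norm\Delta_\calV=(1-\gamma)\sup\big\{\norm{\Delta^\top V^{\pi}_{w,\mu_{\pi'}}}:\ \norm w\le1,\ \pi,\pi'\text{ policies}\big\}.
\]
Since $|V^\pi_{w,\mu}|\le H\norm w$, this seminorm is at most $\sup_{|U|\le1}\norm{\Delta^\top U}$. That supremum is in turn at most the total variation norm of $\Delta$, and at most $\sqrt S\norm\Delta$ if there are $S$ states. The following assumption can therefore be checked with any of these quantities.

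\begin{assumption}\label{asn:sens}
For all policies $\pi$ and $\pi'$,
\[
\norm{\theta_\pi-\theta_{\pi'}}\le L_\theta\norm{\nu_\pi-\nu_{\pi'}}
\quad\text{and}\quad
\norm{\mu_\pi-\mu_{\pi'}}_\calV\le L_\mu\norm{\nu_\pi-\nu_{\pi'}} .
\]
\end{assumption}

The assumptions of \citet{MR25} imply this one (Section~\ref{sec:euclid}). Section~\ref{sec:app} gives environments that satisfy it on any state space. Define
\begin{equation}\label{eq:q}
q_1=\frac{L_\theta+\gamma H\Theta L_\mu}{\lambda}+\gamma H^2L_\mu,\qquad
q_2=\gamma H^2L_\mu,\qquad q=\sqrt{q_1^2+q_2^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asn:sens} holds and $q<1$. Then a stable policy exists, and all stable policies have the same feature vector $\nu_S$. Moreover, Algorithm~\ref{alg:main} satisfies the following for all $t\ge0$.
\begin{enumerate}
\item[(a)] If $\eta=(1-q^2)/2$, then
$\displaystyle\norm{\nu_t-\nu_S}\le\frac{2H}{\eta^2}\,e^{-\eta^2t/4}$.
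\item[(b)] If $\eta=1$ and $q_1+2q_2<1$, then
$\displaystyle\norm{\nu_t-\nu_S}\le\frac{2H}{1-q}\Big(\frac{q_1+q_2}{1-q_2}\Big)^t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and we outline it here. A change of kernel has two effects. It moves the feature vector of a fixed policy by some vector $z$. It also changes which policy is optimal, but this second effect can be cancelled exactly by a change of the reward parameter. Let $v$ be the sum of that equivalent change and the true change in $\theta/\lambda$. If the deployed feature vector moves by $x$, then $\norm v\le q_1\norm x$ and $\norm z\le q_2\norm x$.

After this cancellation, consecutive optimality conditions refer to the \emph{same} convex set and can be compared. For the planned step $y_t=\widehat\nu_t-\nu_t=x-z$, the comparison gives $\norm{y_{t+1}}\le\norm{y_t-\eta(x-v)}$. The steps therefore shrink for small $\eta$ if $\ip{x-z}{x-v}>0$. The identity
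\begin{equation}\label{eq:identity}
2\ip{x-z}{x-v}=\norm x^2-\norm v^2-\norm z^2+\norm{x-v-z}^2
\end{equation}
shows that this holds as soon as $q_1^2+q_2^2<1$.

Under a slightly stronger condition, plain retraining tolerates arbitrary behavior at unvisited states, as well as errors from optimization or estimation.

\begin{theorem}\label{thm:inexact}
Suppose Assumption~\ref{asn:sens} holds and $q+2q_2<1$. For each $t$, let $\pi_{t+1}$ be any policy whose feature vector under $\mu_{\pi_t}$ is $\epsilon_{\rm opt}$-suboptimal for problem \eqref{eq:reg} at $\pi_t$. Then
\[
\norm{\nu_{\pi_t}-\nu_S}\le2H\Big(\frac{q+q_2}{1-q_2}\Big)^t+\frac{\sqrt{2\epsilon_{\rm opt}/\lambda}}{1-q-2q_2}.
\]
\end{theorem}

\subsection{Sensitivity in the Euclidean Norm}\label{sec:euclid}
We now compare with \citet{MR25} in their own terms. There are $S$ states and $A$ actions, and $\mu$ is an $S\times D$ matrix with $\norm{\mu(\calS)}\le\sqrt D$. They index MDPs by occupancy measures, and we identify $(\theta_\pi,\mu_\pi)$ with the MDP indexed by $d_\pi$. Their Assumptions 2 and 3 then give $\lambda_{\max}(\Phi^\top\Phi)\le\calM$ and, for all $\pi,\pi'$,
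\begin{gather}
\norm{\theta_\pi-\theta_{\pi'}}\le\varepsilon_\theta\norm{d_\pi-d_{\pi'}},\qquad
\norm{\mu_\pi-\mu_{\pi'}}\le\varepsilon_\mu\norm{d_\pi-d_{\pi'}},\label{eq:E1}\\
\norm{\nu_\pi-\nu_{\pi'}}\ge\sqrt\kappa\,\norm{d_\pi-d_{\pi'}}.\label{eq:E2}
\end{gather}
So Assumption~\ref{asn:sens} holds with $L_\theta=\varepsilon_\theta/\sqrt\kappa$ and $L_\mu=\varepsilon_\mu\sqrt{S/\kappa}$. Their algorithm computes an occupancy measure $d_t$ that solves \eqref{eq:reg} at $\pi_{t-1}$, and deploys the corresponding policy $\pi_t$. Put $\alpha=H\sqrt{\calM/A}$ and
\[
\beta=\frac{\varepsilon_\theta+\alpha\gamma\sqrt D\varepsilon_\mu}{\lambda\sqrt\kappa}+\frac{4\gamma\alpha^2\varepsilon_\mu}{\sqrt\kappa}.
\]
Their Theorem 1 asserts that $d_t$ converges with factor $\frac54\sqrt\beta$ per round if both terms of $\beta$ are below $8/25$. For the same algorithm and the same distance we obtain the following.

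\begin{corollary}\label{cor:euclid}
Suppose \eqref{eq:E1} and \eqref{eq:E2} hold, all rewards lie in $[-R,R]$, and
\[
\beta_0:=\frac{\varepsilon_\theta+\gamma HR\sqrt S\,\varepsilon_\mu}{\lambda\sqrt\kappa}+\frac{4\gamma H^2\sqrt S\,\varepsilon_\mu}{\sqrt\kappa}<1 .
\]
Then there is a unique stable occupancy measure $d_S$, and $\norm{d_t-d_S}\le(2+\sqrt\kappa)H\beta_0^t$ for all $t\ge1$.
\end{corollary}

The vector $\Phi\mu(\calS)$ has all entries equal to one. Hence $SA\le\calM D$, that is, $H\sqrt S\le\alpha\sqrt D$. It follows that $\beta_0\le\beta$ whenever $R\le1$ and $\calM\ge A\sqrt S$. With the value $\calM=SA$ that \citet{MR25} use for tabular problems, the admissible $\varepsilon_\mu$ grows by a factor of more than $\sqrt S$. For much smaller $\calM$, their statement cannot be recovered.

\begin{proposition}\label{prop:limits}
(a) If $\rho$ has full support, then \eqref{eq:E2} with $\kappa>0$ implies $D\ge S(A-1)$.

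(b) For every sufficiently large even $S$, there is a tabular instance with $A=2$ and zero rewards that meets all hypotheses of Theorem 1 of \citet{MR25}, for every $\calM\in[1,\sqrt S/900)$ and all large $\lambda$. On this instance their algorithm, started from a deterministic policy, fails to converge for every $\lambda>0$.
\end{proposition}

Part (b) also shows that strong regularization cannot make up for arbitrary transition sensitivity. So the tabular guarantee of \citet{MTR23} needs a restriction on that sensitivity as well.

\subsection{Approximating the Unregularized Objective}
Call $\pi$ \emph{$\delta$-approximately stable} if $\ip{\theta_\pi}{\nu-\nu_\pi}\le\delta$ for all $\nu\in K(\mu_\pi)$. Solving $q<1$ for $\lambda$ gives the amount of regularization that is needed, and hence a bound on its cost.

\begin{corollary}\label{cor:unreg}
Suppose Assumption~\ref{asn:sens} holds. Then $q<1$ if and only if
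\[
q_2<\frac1{\sqrt2}\quad\text{and}\quad\lambda>\frac{L_\theta+\gamma H\Theta L_\mu}{\sqrt{1-q_2^2}-q_2}.
\]
In that case each $\pi_t$ is $\big(\lambda H^2/4+2\Theta\norm{\nu_t-\nu_S}\big)$-approximately stable.
\end{corollary}

\section{Lower Bounds}
We next show that neither condition in Theorem~\ref{thm:main} can be relaxed. An \emph{algorithm with $T$ deployments} knows the features and all parameters. It deploys $T$ policies, adaptively and possibly at random, observes each induced MDP exactly, and outputs a vector. An algorithm that outputs a policy $\pi$ fits this description, since it can learn $\nu_\pi$ with one more deployment.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$, $\lambda,\Theta>0$ and $L_\theta,L_\mu\ge0$, and define $q_1,q_2,q$ by \eqref{eq:q}. All instances below satisfy Assumption~\ref{asn:sens} with these parameters and have a unique stable solution $\nu_S$.
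\begin{enumerate}
\item[(a)] If $q>1$, there is $\delta_0>0$ with the following property. For every $T$ and every algorithm with $T$ deployments, there is an instance with $11$ states, $4$ actions and $D=10$ on which the output is within $\delta_0$ of $\nu_S$ with probability at most $3/5$.
\item[(b)] If $q_1+2q_2>1$, there is an instance with $5$ states, $2$ actions and $D=4$ on which plain retraining, started from any policy that is not stable, eventually alternates between two distinct feature vectors.
\item[(c)] If $q_1>1$, then (a) holds even when $\norm\cdot_\calV$ in Assumption~\ref{asn:sens} is replaced by the total variation norm $\sum_s\norm{\Delta(s)}$.
\end{enumerate}
\end{theorem}

The accuracy $\delta_0$ does not depend on $T$. Thus the number of deployments needed to come within $\delta$ of $\nu_S$ jumps from $O(\log(1/\delta))$ to infinity as $q$ crosses one. The theorem also shows that the proximal term is needed to reach this threshold. For example, as $\lambda\to\infty$, plain retraining tolerates $\gamma H^2L_\mu$ up to $1/3$, and proximal retraining tolerates it up to $1/\sqrt2$. Since $q_1\ge q/\sqrt2$, part (c) shows that measuring sensitivity in total variation could move the threshold on $q$ by a factor of at most $\sqrt2$.

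The proof is in Appendix~\ref{app:lower}. We build MDPs whose expected features follow a linear dynamical system, and let the environment perturb its matrix by a matrix of rank two. One part of the perturbation produces $v$ and the other produces $z$, each with almost the largest size allowed. Making them opposite gives (b). Making them orthogonal lets us realize any slightly expansive map of a square as the retraining map, which gives (a).

\section{Applications}\label{sec:app}
\textbf{Aggregate Feedback}. Suppose a large population follows $\pi$, and rewards and transitions depend on the population's discounted average features, such as the load on each of $D$ resources. The environment is then a map $\nu\mapsto(\theta(\nu),\mu(\nu))$ on the ball of radius $H$, with $\norm{\theta(\nu)}\le\Theta$. Let $\theta$ be $L_\theta$-Lipschitz, and let $\mu$ be $L_\mu$-Lipschitz in total variation.

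By \eqref{eq:sim} below, the map $\nu\mapsto\nu^\pi_{\mu(\nu)}$ is $q_2$-Lipschitz. If $q_2<1$, it has a unique fixed point $\nu_\pi$, at which the population settles. The induced MDP $(\theta(\nu_\pi),\mu(\nu_\pi))$ satisfies Assumption~\ref{asn:sens} by construction. So Theorem~\ref{thm:main} applies whenever $q<1$, for any bounded features on any state space.

\section{Conclusion}
We determined the sensitivity up to which the stable solution of a regularized performative linear MDP can be found, and showed that a proximal term is enough to reach it. We did not settle the boundary cases $q=1$ and $q_1+2q_2=1$, the best dependence of the rate on $1-q$, or the exact constant under total variation. Our impossibility result concerns distance to the stable solution, and does not exclude finding a policy with a small residual $\norm{\nu_\pi-\nu^\star_\pi}$. It would also be interesting to find the optimal sample complexity over the whole range $q<1$.

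\begin{thebibliography}{99}
\bibitem[Anagnostides et~al.(2026)]{ACPSY26} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem[Cai et~al.(2022)]{COZ22} Y.~Cai, A.~Oikonomou, and W.~Zheng. Finite-time last-iterate convergence for learning in multi-player games. \emph{NeurIPS}, 2022.
\bibitem[Cao et~al.(2021)]{CCS21} H.~Cao, S.~Cohen, and {\L}.~Szpruch. Identifiability in inverse reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Chen and Huang(2025)]{CH25} Z.~Chen and H.~Huang. Achieve performatively optimal policy for performative reinforcement learning. arXiv:2510.04430, 2025.
\bibitem[Drusvyatskiy and Xiao(2023)]{DX23} D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. \emph{Mathematics of Operations Research}, 2023.
\bibitem[Farahmand et~al.(2017)]{FBN17} A.-M.~Farahmand, A.~Barreto, and D.~Nikovski. Value-aware loss function for model-based reinforcement learning. \emph{AISTATS}, 2017.
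\bibitem[Farina and Perdomo(2026)]{FP26} G.~Farina and J.~C.~Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
\bibitem[Jin et~al.(2020)]{JYWJ20} C.~Jin, Z.~Yang, Z.~Wang, and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Kearns and Singh(2002)]{KS02} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 2002.
\bibitem[Mandal(2026)]{M26} D.~Mandal. Local and global stability in performative reinforcement learning. arXiv:2609.06467, 2026.
\bibitem[Mandal and Radanovi\'c(2024)]{MR25} D.~Mandal and G.~Radanovi\'c. Performative reinforcement learning with linear Markov decision process. arXiv:2411.05234, 2024.
\bibitem[Mandal et~al.(2023)]{MTR23} D.~Mandal, S.~Triantafyllou, and G.~Radanovi\'c. Performative reinforcement learning. \emph{ICML}, 2023.
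\bibitem[Nesterov and Scrimali(2011)]{NS11} Y.~Nesterov and L.~Scrimali. Solving strongly monotone variational and quasi-variational inequalities. \emph{Discrete and Continuous Dynamical Systems}, 2011.
\bibitem[Perdomo et~al.(2020)]{PZMH20} J.~C.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem[Pollatos et~al.(2025)]{PMR25} V.~Pollatos, D.~Mandal, and G.~Radanovi\'c. On corruption-robustness in performative reinforcement learning. arXiv:2505.05609, 2025.
\bibitem[Rank et~al.(2024)]{RTMR24} B.~Rank, S.~Triantafyllou, D.~Mandal, and G.~Radanovi\'c. Performative reinforcement learning in gradually shifting environments. arXiv:2402.09838, 2024.
\bibitem[Sikorski(1984)]{S84} K.~Sikorski. Optimal solution of nonlinear equations satisfying a Lipschitz condition. \emph{Numerische Mathematik}, 1984.
\bibitem[Wachsmuth(2019)]{W20} G.~Wachsmuth. Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934, 2019.
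\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We say that $w$ is \emph{normal} to a convex set $K$ at $\nu\in K$ if $\nu$ maximizes $\ip w\cdot$ over $K$. The gradient of a differentiable function at a maximizer over $K$ is normal there. If $w$ and $w'$ are normal to $K$ at $\nu$ and $\nu'$, then
\begin{equation}\label{eq:mono}
\ip{w'-w}{\nu'-\nu}\ge0 .
\end{equation}
The proof uses four lemmas, which are stated and proved after it.

\begin{proof}
\textbf{A recurrence for the planned steps.} Write $\nu_t^\star=\nu^\star_{\pi_t}$ and define
\begin{gather*}
g_t=\theta_t/\lambda-\nu_t,\qquad y_t=\widehat\nu_t-\nu_t,\qquad z_t=\nu_{t+1}-\widehat\nu_t,\qquad x_t=\nu_{t+1}-\nu_t=y_t+z_t,\\
u_t=\gamma(\mu_{t+1}-\mu_t)^\top V^{\pi_{t+1}}_{w_t,\mu_t},\qquad v_t=(\theta_{t+1}-\theta_t)/\lambda+u_t .
\end{gather*}
The vector $w_t=g_t-y_t/\eta$ is normal to $K(\mu_t)$ at $\widehat\nu_t$, so $\pi_{t+1}$ exists by Lemma~\ref{lem:compact}(c). Since $\nu_t\in K(\mu_t)$, we have $\ip{w_t}{y_t}\ge0$. Therefore
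\[
\norm{w_t}\le\norm{w_t+y_t/\eta}=\norm{g_t}\le\Theta/\lambda+H .
\]
Assumption~\ref{asn:sens} gives $\norm{u_t}\le\gamma H\norm{w_t}L_\mu\norm{x_t}$. Also $z_t=\nu^{\pi_{t+1}}_{\mu_{t+1}}-\nu^{\pi_{t+1}}_{\mu_t}$, to which \eqref{eq:L1} applies. Hence
\begin{equation}\label{eq:vz}
\norm{v_t}\le q_1\norm{x_t},\qquad\norm{z_t}\le q_2\norm{x_t},\qquad(1-q_2)\norm{x_t}\le\norm{y_t}\le(1+q_2)\norm{x_t}.
\end{equation}

By Lemma~\ref{lem:transport}, $w_t-u_t$ is normal to $K(\mu_{t+1})$ at $\nu_{t+1}$. The vector $w_{t+1}$ is normal to the same set at $\nu_{t+1}+y_{t+1}$. So \eqref{eq:mono} gives
\[
0\le\ip{w_{t+1}-w_t+u_t}{y_{t+1}}=\ip{v_t-x_t+(y_t-y_{t+1})/\eta}{y_{t+1}} .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rec}
\norm{y_{t+1}}\le\norm{y_t-\eta(x_t-v_t)} .
\end{equation}

\textbf{Contraction in case (a).} Put $h_t=x_t-v_t-z_t$. We square \eqref{eq:rec} and apply \eqref{eq:identity} with $y_t=x_t-z_t$. We then use $\norm{h_t+z_t}^2\le\norm{h_t}^2/\eta+\norm{z_t}^2/(1-\eta)$ and \eqref{eq:vz}:
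\begin{align*}
\norm{y_{t+1}}^2&\le\norm{y_t}^2-\eta\big(\norm{x_t}^2-\norm{v_t}^2-\norm{z_t}^2+\norm{h_t}^2\big)+\eta^2\norm{h_t+z_t}^2\\
&\le\norm{y_t}^2-\eta\Big(1-q^2-\frac{\eta q_2^2}{1-\eta}\Big)\norm{x_t}^2 .
\end{align*}
We have $1-q^2=2\eta$. Since $q_2\le q_1$, we also have $q_2^2\le q^2/2\le(1-\eta)/2$. So the last bracket is at least $3\eta/2$. Moreover $\norm{y_t}^2\le(1+1/\sqrt2)^2\norm{x_t}^2\le3\norm{x_t}^2$. It follows that $\norm{y_{t+1}}^2\le(1-\eta^2/2)\norm{y_t}^2$. As $\norm{y_0}\le2H$,
\begin{equation}\label{eq:ya}
\norm{y_t}\le2He^{-\eta^2t/4}.
\end{equation}

\textbf{Contraction in case (b).} For $\eta=1$, \eqref{eq:rec} reads $\norm{y_{t+1}}\le\norm{v_t-z_t}$. By \eqref{eq:vz},
\begin{equation}\label{eq:yb}
\norm{y_t}\le2H\Big(\frac{q_1+q_2}{1-q_2}\Big)^t .
\end{equation}

\textbf{From steps to distances.} Let $y_t^\star=\nu_t^\star-\nu_t$. The vector $g_t-y_t^\star$ is normal to $K(\mu_t)$ at $\nu_t^\star$. Comparing it with $w_t$ through \eqref{eq:mono} gives $\ip{y_t/\eta-y_t^\star}{y_t^\star-y_t}\ge0$. This says that $y_t^\star$ lies in the ball that has the segment from $y_t$ to $y_t/\eta$ as a diameter. Hence
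\begin{equation}\label{eq:res}
\norm{\nu_t^\star-\nu_t}\le\norm{y_t}/\eta .
\end{equation}
In case (a), \eqref{eq:vz} and \eqref{eq:ya} give $\sum_t\norm{x_t}<\infty$, so $\nu_t$ converges. By \eqref{eq:res}, $\nu_t^\star$ has the same limit. Lemma~\ref{lem:exist} then provides a stable policy, with feature vector $\nu_S$ say. For any policy $\pi$, \eqref{eq:L2} gives $\norm{\nu_\pi^\star-\nu_S}\le q\norm{\nu_\pi-\nu_S}$, and so
\[
\norm{\nu_\pi-\nu_S}\le\frac{\norm{\nu_\pi^\star-\nu_\pi}}{1-q}.
\]
This proves uniqueness. Together with \eqref{eq:res}, it also gives $\norm{\nu_t-\nu_S}\le\norm{y_t}/(\eta(1-q))$. Part (b) now follows from \eqref{eq:yb}. Part (a) follows from \eqref{eq:ya} and $1-q\ge(1-q^2)/2$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $\mu,\mu'$ be kernels, $\pi$ a policy, $w\in\R^D$, and $u=\gamma(\mu'-\mu)^\top V^\pi_{w,\mu}$. Then
\begin{equation}\label{eq:sim}
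\ip{w}{\nu^\pi_{\mu'}-\nu^\pi_\mu}=\ip{u}{\nu^\pi_{\mu'}} .
\end{equation}
If $\pi$ is greedy for $(w,\mu)$, then $w-u$ is normal to $K(\mu')$ at $\nu^\pi_{\mu'}$.
\end{lemma}
\begin{proof}
Let $V=V^\pi_{w,\mu}$ and $\omega=w+\gamma\mu^\top V$. The action-value function of $\pi$ in $(w,\mu)$ is $\ip{\phi}{\omega}$, and $V(s)=\sum_a\pi(a\mid s)\ip{\phi(s,a)}{\omega}$. By the choice of $u$, we also have $\omega=(w-u)+\gamma\mu'^\top V$. So $V$ solves the Bellman equation of $\pi$ in $(w-u,\mu')$, and $\pi$ has the same value and action-value functions in the two MDPs. Integrating $V$ against $\rho$ gives $\ip{w}{\nu^\pi_\mu}=\ip{w-u}{\nu^\pi_{\mu'}}$, which is \eqref{eq:sim}.

If $\pi$ is greedy, then $V(s)=\max_a\ip{\phi(s,a)}{\omega}$ for all $s$. This is also the Bellman optimality equation of $(w-u,\mu')$, so $\pi$ is optimal in that MDP.
\end{proof}

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{asn:sens}, all policies $\pi,\pi',\bar\pi$ satisfy
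\begin{align}
\norm{\nu^{\bar\pi}_{\mu_{\pi'}}-\nu^{\bar\pi}_{\mu_\pi}}&\le q_2\norm{\nu_{\pi'}-\nu_\pi},\label{eq:L1}\\
\norm{\nu^\star_{\pi'}-\nu^\star_\pi}&\le q\,\norm{\nu_{\pi'}-\nu_\pi}.\label{eq:L2}
\end{align}
\end{lemma}
\begin{proof}
Let $e=\norm{\nu_{\pi'}-\nu_\pi}$, and apply Lemma~\ref{lem:transport} to $\bar\pi$ with $\mu=\mu_\pi$ and $\mu'=\mu_{\pi'}$. Assumption~\ref{asn:sens} gives $\norm u\le\gamma HL_\mu e\norm w$. For a unit vector $w$, the right side of \eqref{eq:sim} is therefore at most $\gamma H^2L_\mu e$. This proves \eqref{eq:L1}.

Next take $w=\theta_\pi/\lambda-\nu^\star_\pi$, which is normal to $K(\mu)$ at $\nu^\star_\pi$ and has norm at most $\Theta/\lambda+H$. By Lemma~\ref{lem:compact}(c), we can choose $\bar\pi$ greedy for $(w,\mu)$ with $\nu^{\bar\pi}_\mu=\nu^\star_\pi$. With $u$ as in Lemma~\ref{lem:transport}, set
\[
x=\nu^\star_{\pi'}-\nu^\star_\pi,\qquad z=\nu^{\bar\pi}_{\mu'}-\nu^\star_\pi,\qquad v=(\theta_{\pi'}-\theta_\pi)/\lambda+u .
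\]
Then $\norm v\le q_1e$ and $\norm z\le q_2e$. The vector $w-u$ is normal to $K(\mu')$ at $\nu^\star_\pi+z$. The vector $\theta_{\pi'}/\lambda-\nu^\star_{\pi'}=(w-u)+(v-x)$ is normal to it at $\nu^\star_\pi+x$. So \eqref{eq:mono} gives $\ip{x-z}{x-v}\le0$, and \eqref{eq:identity} gives $\norm x^2\le\norm v^2+\norm z^2\le q^2e^2$.
\end{proof}

\begin{lemma}\label{lem:exist}
Suppose \eqref{eq:L1} and \eqref{eq:L2} hold with $q_2<1$. If $\nu_{\pi_t}$ and $\nu^\star_{\pi_t}$ converge to a common limit $\bar\nu$ for some sequence of policies, then a stable policy exists.
\end{lemma}
\begin{proof}
Write $\mu_k=\mu_{\pi_k}$ and $\nu_k=\nu_{\pi_k}$, and let $\bar\pi$ be given by Lemma~\ref{lem:compact}(a). By \eqref{eq:L1},
\[
\norm{\nu_{\bar\pi}-\nu_t}\le q_2\norm{\nu_{\bar\pi}-\nu_k}+\norm{\nu^{\bar\pi}_{\mu_k}-\nu^{\pi_t}_{\mu_k}}+q_2\norm{\nu_k-\nu_t}.
\]
Let $t\to\infty$ along the subsequence, and then let $k\to\infty$. We get $\norm{\nu_{\bar\pi}-\bar\nu}\le q_2\norm{\nu_{\bar\pi}-\bar\nu}$, so $\nu_{\bar\pi}=\bar\nu$. Now \eqref{eq:L2} gives $\nu^\star_{\bar\pi}=\lim_t\nu^\star_{\pi_t}=\nu_{\bar\pi}$.
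\end{proof}

The last lemma collects standard facts. We include a proof because the state space is general.

\begin{lemma}\label{lem:compact}
(a) Given sequences of kernels $(\mu_k)$ and policies $(\pi_t)$, there are a policy $\bar\pi$ and a subsequence of $t$ along which $\nu^{\pi_t}_{\mu_k}\to\nu^{\bar\pi}_{\mu_k}$ for every $k$.

(b) Each $K(\mu)$ is convex and compact.

(c) If $w$ is normal to $K(\mu)$ at $\nu^\pi_\mu$, then $\pi$ can be made greedy for $(w,\mu)$ by changing it on a set of states of zero occupancy. This does not change $\nu^\pi_\mu$.
\end{lemma}
\begin{proof}
(a) Let $\phi_\pi(s)=\sum_a\pi(a\mid s)\phi(s,a)$, $m_\pi=\int\phi_\pi\,d\rho$ and $\Gamma_{\pi,\mu}=\int\phi_\pi\,d\mu^\top\in\R^{D\times D}$. The expected feature at time $j$ is $\Gamma_{\pi,\mu}^jm_\pi$, and it has norm at most one. So the series $\nu^\pi_\mu=\sum_j\gamma^j\Gamma_{\pi,\mu}^jm_\pi$ converges uniformly in $\pi$.

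Take a finite measure $\mathfrak m$ that dominates $\rho$ and every $\mu_k$. Along a subsequence, each $\pi_t(a\mid\cdot)$ converges weakly in $L^2(\mathfrak m)$. After a change on a null set, the limits form a policy $\bar\pi$. The functions are uniformly bounded, so the convergence holds against every function in $L^1(\mathfrak m)$. Hence $m_{\pi_t}\to m_{\bar\pi}$ and $\Gamma_{\pi_t,\mu_k}\to\Gamma_{\bar\pi,\mu_k}$, and the series converge term by term.

(b) Compactness follows from (a). Every occupancy measure $d$ has state marginal $\rho+\gamma\int P(\cdot\mid s,a)\,\mathrm dd$. Conversely, a finite nonnegative measure with this property is the occupancy measure of its conditional action distribution, as one sees by iterating the equation. The equation is affine in $d$, which gives convexity.

(c) Let $V^\star$ and $Q^\star$ be the optimal value functions of $(w,\mu)$. Telescoping gives
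\[
\int(V^\star-Q^\star)\,\mathrm dd^\pi_\mu=\int V^\star d\rho-\ip{w}{\nu^\pi_\mu}=0 .
\]
The integrand is nonnegative, so the set of states where $\pi$ may take a suboptimal action has zero occupancy. On that set we let it maximize $Q^\star$. The set is almost surely never visited, so the law of the trajectory is unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A Family of Linear MDPs}
Let $e_1,\dots,e_k$ be the standard basis of $\R^k$. Let $X\subseteq e_1^\perp$ be a coordinate subspace, with orthogonal projection $\Pi_X$, and let $J:X\to e_1^\perp$ be linear with $\norm J\le1$. Fix $\epsilon\in(0,1)$, and put $c=1-\epsilon$ and $C=c/(1-\gamma c)$. For small $\tau>0$, let $\calP=\{p\in X:\norm p_\infty\le\tau\}$.

\textbf{States and features.} The states are the initial state $s_0$ and the pairs $(j,\sigma)$ with $j\in[k]$ and $\sigma\in\{-1,1\}$. The actions are the vertices of $\calP$. Each state-action pair has a \emph{block} $i\in[k]$ and a vector $\xi\in\R^k$, and its feature is $(\epsilon e_i,c\xi)\in\R^{2k}$. At $(j,\sigma)$, the block is $j$ and $\xi=\sigma e_j$ for every action. At $s_0$ with action $a$, the block is $1$ and $\xi=e_1+a/C$. We write $p\in\calP$ for the mean action of a policy at $s_0$.

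\textbf{Rewards and transitions.} For $f\in X$, define
\begin{gather*}
N(f)=cL_\mu\big((Jf)e_1^\top-e_1f^\top\big),\qquad\theta(f)=(0,\ L_\theta f-c\Theta e_1),\\
P_f\big((j,\sigma)\mid i,\xi\big)=\frac12\Big(c\,\mathbf 1\{i=j\}+\frac\epsilon k+\sigma\ip{e_j}{(cI+N(f))\xi}\Big).
\end{gather*}
These numbers sum to one. They are linear in the feature, because $1=\ip{e_i}{\mathbf 1}$. Call the resulting kernel $\mu(f)$. At $f=0$ and $\tau=0$, the transition probabilities are at least $\epsilon/(2k)$, the features have norm below one, and $\norm{\theta(f)}<\Theta$. So for small $\tau$ and $\norm f$ we have a valid linear MDP, and we may assume $\norm{N(f)}\le\epsilon$. Since $f$ and $Jf$ are orthogonal to $e_1$, we also have $\norm{N(f)}\le cL_\mu\norm f$.

\textbf{Feature vectors.} The blocks form a Markov chain whose law depends neither on the policy nor on $f$. So the first half of $\nu^\pi_{\mu(f)}$ is constant. The conditional mean of the next $\xi$ is $(cI+N(f))\xi$. Let $W(f)=(I-\gamma(cI+N(f)))^{-1}$, which has norm at most $H$. The second half of $\nu^\pi_{\mu(f)}$ is then
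\[
\psi(p,f)=cW(f)(e_1+p/C)=(I-G(f))^{-1}(Ce_1+p),\qquad G(f)=\gamma CL_\mu\big((Jf)e_1^\top-e_1f^\top\big).
\]

\textbf{Sensitivity.} The difference $\Delta=\mu(f)-\mu(f')$ vanishes at $s_0$, and
\[
\Delta(j,\sigma)=\Big(0,\ \frac{\sigma}{2c}N(f-f')^\top e_j\Big).
\]
Let $V$ be a value function for a reward parameter $w=(w_1,w_2)$ under a kernel $\mu(f'')$. Then $V(j,1)-V(j,-1)=2c\ip{w_2}{W(f'')e_j}$, and so $\Delta^\top V=(0,\,N(f-f')^\top W(f'')^\top w_2)$. Hence $\norm\Delta_\calV\le L_\mu\norm{f-f'}$. If $J=0$, then $\Delta$ is supported on the two states $(1,\pm1)$, and even $\sum_s\norm{\Delta(s)}=L_\mu\norm{f-f'}$. Finally, $\norm{\theta(f)-\theta(f')}=L_\theta\norm{f-f'}$.

An instance is specified by a \emph{response function} $f:\calP\to X$ with small values: a policy with mean action $p$ induces $(\theta(f(p)),\mu(f(p)))$. By the bounds above, Assumption~\ref{asn:sens} holds provided that
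\begin{equation}\label{eq:star}
\norm{f(p)-f(p')}\le\norm{\psi(p,f(p))-\psi(p',f(p'))}\qquad\text{for all }p,p'\in\calP .
\end{equation}

\textbf{Linearization.} Put
\[
\tilde q_1=L_\theta/\lambda+\gamma CL_\mu(c\Theta/\lambda+C),\qquad\tilde q_2=\gamma C^2L_\mu .
\]
These tend to $q_1$ and $q_2$ as $\epsilon\to0$. The map $\psi$ is smooth near $(0,0)$, where its derivative is
\begin{equation}\label{eq:dpsi}
(\dot p,\dot f)\mapsto\dot p+\tilde q_2J\dot f .
\end{equation}
For fixed $f$, the regularized objective is a strictly concave quadratic in $p$. Its maximizer $\mathrm{BR}(f)$ over all of $X$ is the solution $p$ of
\[
\Pi_X(I-G(f))^{-\top}\big((L_\theta f-c\Theta e_1)/\lambda-\psi(p,f)\big)=0 .
\]
At $(p,f)=(0,0)$ the last factor equals $-(c\Theta/\lambda+C)e_1$, so the equation holds. Using $G(\dot f)^\top e_1=-\gamma CL_\mu\dot f$, the derivative of the left side there is $\tilde q_1\dot f-\dot p-\tilde q_2\Pi_XJ\dot f$. So $\mathrm{BR}$ is smooth near $0$, with
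\begin{equation}\label{eq:dBR}
\mathrm{BR}(0)=0,\qquad\mathrm{BR}'(0)=\tilde q_1I-\tilde q_2\Pi_XJ .
\end{equation}

\subsection{Proof of Parts (a) and (c)}
\begin{proof}
\textbf{Embedding a map of the square.} Take $k=5$ and $X=\mathrm{span}(e_2,e_3)$, with $Je_2=e_4$ and $Je_3=e_5$. Fix $\epsilon$ so that $\tilde q_1^2+\tilde q_2^2>1$. Since $\tilde q_1\ge\tilde q_2$, we have $\tilde q_1>0$. Choose $\ell>0$ and $\zeta\in(0,1)$ with
\[
\ell^2+\tilde q_2^2>1\qquad\text{and}\qquad(1+3\zeta)\ell<\tilde q_1 .
\]
By \eqref{eq:dBR}, $\mathrm{BR}'(0)=\tilde q_1I$. So for small $\tau$ the local inverse $\mathrm{BR}^{-1}$ is defined on $\calP$, with Lipschitz constant at most $1/((1+3\zeta)\ell)$.

Consider points $(p,f)$ and $(p',f')$ of $\calP\times\mathrm{BR}^{-1}(\calP)$ with $\norm{p-p'}\ge\ell\norm{f-f'}$. Since $JX\perp X$, the linear map \eqref{eq:dpsi} sends their difference to a vector of norm
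\[
\Lambda=\sqrt{\norm{p-p'}^2+\tilde q_2^2\norm{f-f'}^2}\ \ge\ \max\Big\{\norm{p-p'},\ \sqrt{\ell^2+\tilde q_2^2}\,\norm{f-f'}\Big\}.
\]
The derivative of $\psi$ is continuous, so the error of this linearization is $o(1)\Lambda$ as $\tau\to0$, uniformly over such pairs. We fix $\tau$ so small that all such pairs satisfy
\begin{equation}\label{eq:sep}
\norm{\psi(p,f)-\psi(p',f')}\ge\max\big\{\tfrac12\norm{p-p'},\ \norm{f-f'}\big\},
\end{equation}
and we set $\delta_0=\tau/3$. None of these choices depends on $T$.

Given any $(1+3\zeta)$-Lipschitz map $F:\calP\to\calP$, we use the response function $\mathrm{BR}^{-1}\circ F$. It is $(1/\ell)$-Lipschitz, so \eqref{eq:sep} implies \eqref{eq:star}. After $p$ is deployed, the unique optimal mean action is $F(p)$, because the unconstrained maximizer $F(p)$ lies in $\calP$. So a policy is stable exactly when $F(p)=p$. The observed MDP is a function of $F(p)$, so a deployment amounts to one evaluation of $F$.

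\textbf{Hiding the fixed point.} Rescale $\calP$ to $[-1,1]^2$, write $p=(p_1,p_2)$, and assume $T\ge1$. Let $I_0=[-1,1]$. For $j=1,\dots,T$, split the middle half of $I_{j-1}$ into $10T$ disjoint intervals of equal length, and choose $I_j$ uniformly among them. Let $\sigma$ be an independent uniform sign and let $b$ be the midpoint of $I_T$. Let $E$ be the union of $I_T$ with the two outer quarters of each of $I_0,\dots,I_{T-1}$. With $\chi(y)=\mathrm{dist}(y,\R\setminus I_T)$, define
\[
F(p)=p+\zeta\Big(\chi(p_2)(\sigma-p_1),\ -\int_b^{p_2}\mathbf 1_E(y)\,dy\Big).
\]
The two functions in the bracket are $\sqrt5$-Lipschitz and $1$-Lipschitz, so $F$ is $(1+3\zeta)$-Lipschitz. The first coordinate of $F(p)$ lies between $p_1$ and $\sigma$, and the second lies between $p_2$ and $b$. So $F$ maps the square into itself.

The integral vanishes only at $p_2=b$, and $\chi(b)>0$. Hence $(\sigma,b)$ is the only fixed point. For given intervals, the two signs give fixed points at distance $2\tau$ before rescaling. Applying \eqref{eq:sep} to the pairs $(p,\mathrm{BR}^{-1}(p))$ at these two points shows that the two stable solutions are at least $\tau$ apart. No output is within $\delta_0$ of both.

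We claim that if $1\le j\le T$ and $p_2\notin I_j$, then $F(p)$ is determined by $p$ and $I_0,\dots,I_j$. Indeed, $\chi(p_2)=0$, and $E\setminus I_j$ is determined by these intervals. The set $E\cap I_j$ has a deterministic measure, of which exactly half lies on each side of $b$. So the integral is determined as well.

Fix the internal randomness of the algorithm. Consider a simulated run in which the $j$-th query $p$ is answered by $F(p)$ if $p_2\notin I_j$, and by $0$ otherwise. By the claim and induction, the $j$-th simulated query depends only on $I_0,\dots,I_{j-1}$. Its second coordinate therefore lies in $I_j$ with probability at most $1/(10T)$. Hence the simulated and real runs coincide with probability at least $9/10$.

Given the intervals, the simulated output does not depend on $\sigma$, so it succeeds with probability at most $1/2$. The real run thus succeeds with probability at most $1/2+1/10$ on average over the instances. On some instance its success probability is at most $3/5$, which proves (a).

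For (c), take $J=0$ and $\epsilon$ so small that $\tilde q_1>1$. Repeat the argument with $0$ in place of $\tilde q_2$ in the choice of $\ell$ and in $\Lambda$. For $J=0$, condition \eqref{eq:star} gives the sensitivity bound in total variation.
\end{proof}

\subsection{Proof of Part (b)}
\begin{proof}
Take $k=2$, $X=\R e_2$ and $Jf=-f$, and identify $X$ with $\R$. Fix $\epsilon$ so that $\tilde q_1+2\tilde q_2>1$. Choose $\ell$ with $\max\{0,1-\tilde q_2\}<\ell<\tilde q_1+\tilde q_2$, and let $f(p)=-p/\ell$.

By \eqref{eq:dpsi}, the derivative of $p\mapsto\ip{e_2}{\psi(p,f(p))}$ at $0$ is $1+\tilde q_2/\ell>1/\ell$. So \eqref{eq:star} holds for small $\tau$. By \eqref{eq:dBR}, the derivative of $p\mapsto\mathrm{BR}(f(p))$ at $0$ is $-(\tilde q_1+\tilde q_2)/\ell<-1$. So for small $\tau$ there is $r>1$ such that $\mathrm{BR}(f(p))/p\le-r$ whenever $0<|p|\le\tau$.

Plain retraining maps $p$ to $\mathrm{BR}(f(p))$ clipped to $[-\tau,\tau]$. The only fixed point is $0$. Any other $p$ changes sign, and its absolute value becomes at least $\min\{r|p|,\tau\}$. The iterates therefore end up alternating between $\tau$ and $-\tau$, whose feature vectors differ by \eqref{eq:star}.
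\end{proof}

\section{Missing Proofs from Section 3}

\subsection{Proof of Theorem~\ref{thm:inexact}}
\begin{proof}
We use only \eqref{eq:L1} and \eqref{eq:L2}, so that the argument can be reused below. Write $\nu_t=\nu_{\pi_t}$, $\nu_t^\star=\nu^\star_{\pi_t}$ and $\mu_t=\mu_{\pi_t}$. Strong concavity gives $\norm{\nu^{\pi_{t+1}}_{\mu_t}-\nu_t^\star}\le\sqrt{2\epsilon_{\rm opt}/\lambda}$. With \eqref{eq:L1}, this yields
\begin{equation}\label{eq:inex}
\norm{\nu_{t+1}-\nu_t^\star}\le q_2\norm{\nu_{t+1}-\nu_t}+\sqrt{2\epsilon_{\rm opt}/\lambda}.
\end{equation}
First consider a sequence with $\epsilon_{\rm opt}=0$. Applying \eqref{eq:inex} twice and \eqref{eq:L2} once gives $(1-q_2)\norm{\nu_{t+1}-\nu_t}\le(q+q_2)\norm{\nu_t-\nu_{t-1}}$. So $\nu_t$ converges, and by \eqref{eq:inex} $\nu_t^\star$ has the same limit. A stable solution $\nu_S$ exists by Lemma~\ref{lem:exist}, and it is unique by \eqref{eq:L2}.

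For general $\epsilon_{\rm opt}$, let $\delta_t=\norm{\nu_t-\nu_S}$. By \eqref{eq:inex} and \eqref{eq:L2},
\begin{equation}\label{eq:delta}
\norm{\nu_{t+1}-\nu_S}\le q_2(\delta_{t+1}+\delta_t)+q\,\delta_t+\sqrt{2\epsilon_{\rm opt}/\lambda}.
\end{equation}
Solving for $\delta_{t+1}$ and iterating from $\delta_0\le2H$ gives the bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:euclid}}
\begin{proof}
Let $L_\theta=\varepsilon_\theta/\sqrt\kappa$, $L_\mu=\varepsilon_\mu\sqrt{S/\kappa}$ and $e=\sqrt\kappa\norm{d_\pi-d_{\pi'}}$. By \eqref{eq:E1}, we have $\norm{\theta_\pi-\theta_{\pi'}}\le L_\theta e$ and $\norm{(\mu_\pi-\mu_{\pi'})^\top U}\le L_\mu e\norm U_\infty$ for every $U$. The value function used in the proof of \eqref{eq:L2} belongs to a reward bounded by $R/\lambda+H$. So that proof gives \eqref{eq:L1} and \eqref{eq:L2} with $R$ in place of $\Theta$ in \eqref{eq:q}, and with $e$ in place of $\norm{\nu_\pi-\nu_{\pi'}}$. By \eqref{eq:E2}, these bounds imply the ones with $\norm{\nu_\pi-\nu_{\pi'}}$. With these constants,
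\[
q+2q_2\le(q_1-q_2)+(2+\sqrt2)q_2\le\beta_0<1,\qquad\frac{q+q_2}{1-q_2}\le q+2q_2 .
\]
The proof of Theorem~\ref{thm:inexact} gives a unique $\nu_S$, and \eqref{eq:E2} gives a unique $d_S$. It also gives \eqref{eq:delta} with $\epsilon_{\rm opt}=0$ and with $\delta_t=\sqrt\kappa\norm{d_{\pi_t}-d_S}$ on the right. The left side is at least $\delta_{t+1}$ by \eqref{eq:E2}. Hence $\norm{d_{\pi_t}-d_S}\le2H\beta_0^t$.

It remains to pass to $d_t=d^{\pi_t}_{\mu_{t-1}}$. The simulation lemma states that $\norm{d^\pi_\mu-d^\pi_{\mu'}}_1\le\gamma H^2\max_{s,a}\norm{P(\cdot\mid s,a)-P'(\cdot\mid s,a)}_1$. The maximum is at most $\sqrt S\norm{\mu-\mu'}$. Since $q_2\le\beta_0/4$,
\[
\norm{d_t-d_{\pi_t}}\le q_2\sqrt\kappa\,\norm{d_{\pi_t}-d_{\pi_{t-1}}}\le\frac{\beta_0}4\sqrt\kappa\cdot4H\beta_0^{t-1}=\sqrt\kappa H\beta_0^t .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}
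\begin{proof}
(a) The state marginals of $d_\pi$ are at least $\min_s\rho(s)>0$, so $\pi$ is a Lipschitz function of $d_\pi$. By \eqref{eq:E2}, $d_\pi$ is a Lipschitz function of $\nu_\pi\in\R^D$. The set of policies has dimension $S(A-1)$, and Lipschitz maps do not increase Hausdorff dimension.

(b) Let $S=2n+2$ with $n\ge9$, and take $\gamma=3/4$, $\Phi=I$ and zero rewards. Then $\kappa=1$, $\norm{\mu(\calS)}=\sqrt D$, and every $\calM\ge1$ is admissible. The states are the initial state $s_0$, an absorbing sink, $n$ feeders that move to the sink, and $n$ further absorbing states. The action matters only at $s_0$.

Let $x$ be the probability of action $1$ at $s_0$ under the deployed policy, and let $f$ be $3x-1$ clipped to $[0,1]$. From $s_0$, action $1$ leads to a uniformly random feeder with probability $f$, and action $2$ does so with probability $1-f$. Otherwise the next state is uniform among the $n$ further absorbing states.

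The environment depends only on the policy, which is Assumption 1 of \citet{MR25}. The function $x=d(s_0,1)/(d(s_0,1)+d(s_0,2))$ is $1$-Lipschitz on the set of $d\ge0$ with $d(s_0,1)+d(s_0,2)\ge1$. This set contains all occupancy measures. Changing $f$ to $f'$ changes the transition matrix by $2|f-f'|/\sqrt n$ in Frobenius norm. So we may take $\varepsilon_\theta=0$ and $\varepsilon_\mu=6/\sqrt n$. Here $\alpha^2=8\calM$, and the hypothesis $\varepsilon_\mu<2\sqrt\kappa/(25\gamma\alpha^2)$ becomes $\calM<\sqrt n/450$. This holds if $\calM<\sqrt S/900$. The remaining hypothesis is a lower bound on $\lambda$.

For every $\lambda>0$, retraining minimizes $\norm d^2$, so it splits the two actions evenly outside $s_0$. Suppose $x\ge2/3$, so that $f=1$. The new probability $x'$ of action $1$ minimizes
\[
x'^2+(1-x')^2+\frac12\Big(\frac{9x'^2}{16n}+\frac{81x'^2}{16}+\frac{9(1-x')^2}{n}\Big),
\]
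where the last three terms come from the feeders, the sink, and the other absorbing states. Hence
\[
x'=\frac{2+9/n}{4+81/16+9/(16n)+9/n}\le\frac13 .
\]
By symmetry, $x\le1/3$ leads to $x'\ge2/3$. The iterates jump between these two regions forever.
\end{proof}

One step of the earlier proof that fails on this instance is the claim that the map $U\mapsto\big(U(s)-\gamma\sum_{s'}P(s'\mid s,a)U(s')\big)_{s,a}$ has smallest singular value at least $\sqrt A(1-\gamma)$. Let $U$ equal $1$ at the sink, $\gamma$ at the feeders, and $0$ elsewhere. Then $\norm U\ge\gamma\sqrt n$, while the image of $U$ has norm at most $2$.

\subsection{Proof of Corollary~\ref{cor:unreg}}
\begin{proof}
The equivalence follows by rearranging $q_1<\sqrt{1-q_2^2}$. For $\nu\in K(\mu_t)$, the optimality of $\nu_t^\star$ gives
\[
\ip{\theta_t}{\nu-\nu_t^\star}\le\lambda\ip{\nu_t^\star}{\nu-\nu_t^\star}\le\lambda\norm{\nu_t^\star}\big(H-\norm{\nu_t^\star}\big)\le\lambda H^2/4 .
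\]
By \eqref{eq:L2}, $\ip{\theta_t}{\nu_t^\star-\nu_t}\le\Theta(1+q)\norm{\nu_t-\nu_S}$. Adding the two bounds proves the claim.
\end{proof}

\end{document}
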